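# An elementary proof of the oracle inequality in Hermite density deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Z=X+\varepsilon$, with known noise density, Sacko (2020) estimates the density of $X$ by projection on $m$ Hermite functions and gives an oracle inequality for a penalized choice of $m$. The penalty involves a frequency cut-off $\sqrt{lm}$, with $l\ge2$. We give a short proof of this inequality, in which a stopping time replaces Talagrand's inequality and Mehler's formula replaces the Askey–Wainger estimates. Both densities are square integrable, and the noise is ordinary smooth or super smooth of order $\delta\le2$, with a smallness condition if $\delta=2$. For $l>2$, one argument covers all these noises, with penalty constant $16$. For $l=2$, where the original argument has a gap, we prove the inequality for $\delta\le4/3$, with a noise-dependent penalty constant if $\delta\ge1/2$, and we give counterexamples for every $\delta\in(4/3,2]$.

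**Keywords:** deconvolution, Hermite functions, Mehler's formula, oracle inequality.

**Mathematics Subject Classification:** 62G07, 60E15.

## 1 Introduction

Suppose that we observe
$$Z_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,$$
under the following assumptions.

$(H_1)$ The $X_k$ are i.i.d., with an unknown density $f\in\mathbb L^2(\mathbb R)$.

$(H_2)$ The $\varepsilon_k$ are i.i.d., with a known density $f_\varepsilon\in\mathbb L^2(\mathbb R)$.

$(H_3)$ The two sequences are independent.

The observations then have density $f_Z=f*f_\varepsilon$, from which $f$ has to be recovered. Optimal rates for this problem go back to Carroll and Hall (1988) and Fan (1991), and adaptive estimators to Pensky and Vidakovic (1999). Comte, Rozenholc and Taupin (2006) select a frequency cut-off by penalization, in the spirit of Barron, Birgé and Massart (1999). Comte and Genon-Catalot (2018) use the Hermite basis. Sacko (2020) builds an adaptive Hermite estimator, and his main result, Theorem 4.1, is an oracle inequality for it. Our numbering and comments refer to the HAL version of that paper.

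His proof splits an empirical process, indexed by the unit ball of a random model, into two processes. The first is controlled by the inequality of Talagrand (1996), in the version of Klein and Rio (2005), separately in three regimes of noise. The second is controlled by the estimates of Askey and Wainger (1965).

Our aim is a proof that needs neither tool. It rests on three observations.

1. The models are nested, so a comparison of coefficients reduces the problem to the deviations of $\|\hat f_m-f_m\|^2$ for fixed $m$.
2. This is the squared norm of a mean of bounded vectors, and their almost sure bound already has the size of the penalty. It is therefore enough to expand the square and stop the cross terms, which form a real martingale.
3. Only frequencies up to about $\sqrt{2m}$ matter, whereas the penalty counts those up to $\sqrt{lm}$. For $l>2$, this margin merges the three regimes into one.

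Apart from textbook Fourier analysis and probability, we use only two classical identities for Hermite functions.

The individual devices have precedents. Reductions of the first kind appear in Cavalier and Golubev (2006) and Comte and Johannes (2012). Expanding a squared norm and truncating its cross terms is an idea used by Dani, Hayes and Kakade (2008), together with the martingale bound of Freedman (1975). Janz (2026) proves a general Bernstein inequality of the same type for Hilbert-valued martingales. Mehler's formula is a standard source of bounds on Hermite functions, see for instance Vemuri (2008).

Section 2 defines the estimator. Section 3 states the oracle inequality for $l>2$, and Section 4 treats the endpoint $l=2$. All proofs are in Section 5. The proof of the main theorem is contained in Section 5.1.

## 2 Estimation procedure and Hermite basis

### 2.1 Useful tools

**2.1.1 Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2(\mathbb R)$, $t^*(u)=\int e^{iux}t(x)\,dx$, and $x_+=\max(x,0)$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $O(\cdot)$ and the threshold in "for large $m$" depend only on $f_\varepsilon$ and $l$.

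**2.1.2 Hermite basis.** The functions
$$\varphi_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2},\qquad j\ge0,$$
where $H_j$ is the $j$th Hermite polynomial, form an orthonormal basis of $\mathbb L^2(\mathbb R)$. They satisfy $\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j$. For $0<\theta<1$ and $\rho=(1-\theta)/(1+\theta)=e^{-2\operatorname{artanh}\theta}$, Mehler's formula reads
$$\sum_{j\ge0}\rho^j\varphi_j(u)\varphi_j(u')=\frac{1+\theta}{2\sqrt{\pi\theta}}\exp\Big(-\frac{\theta(u+u')^2}{4}-\frac{(u-u')^2}{4\theta}\Big),\tag{1}$$
see Andrews, Askey and Roy (1999), formula (6.1.13).

**2.1.3 Assumptions on the noise.** We make the same assumption as Sacko (2020).

$(H_4)$ The function $f_\varepsilon^*$ does not vanish, and $w=|f_\varepsilon^*|^{-2}$ satisfies
$$c_1'W\le w\le c_1W,\qquad W(u)=(1+u^2)^\gamma e^{\mu|u|^\delta},$$
with $c_1\ge c_1'>0$ and $\gamma\ge0$. Either $\delta=\mu=0$ and $\gamma>0$ (ordinary smooth noise), or $0<\delta\le2$ and $\mu>0$ (super smooth noise). If $\delta=2$, then $\mu<1$.

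The restrictions $\delta\le2$, and $\mu<1$ if $\delta=2$, make $\varphi_j/f_\varepsilon^*$ integrable, which is needed to define the estimator.

### 2.2 Estimation procedure

Let $S_m$ be the real span of $\varphi_0,\dots,\varphi_{m-1}$. Put $a_j=\langle f,\varphi_j\rangle$ and $f_m=\sum_{j<m}a_j\varphi_j$. For $t\in S_m$, the function
$$\phi_t(x)=\frac1{2\pi}\int\frac{t^*(u)}{f_\varepsilon^*(-u)}e^{-iux}\,du\tag{2}$$
is real and bounded. Fubini's theorem and Parseval's formula give $\mathbb E\phi_t(Z_1)=\langle t,f\rangle$. The estimator of Sacko (2020) is
$$\hat f_m=\sum_{j<m}\hat a_j\varphi_j,\qquad \hat a_j=\frac1n\sum_{k=1}^n\phi_{\varphi_j}(Z_k).$$

## 3 Adaptive estimation and model selection

Fix $l\ge2$ and set
$$\Delta(m)=\frac1\pi\int_{|u|\le\sqrt{lm}}w(u)\,du,\qquad \mathcal M_n=\{m\ge1:\Delta(m)\le n\}.$$
Since $w\ge1$, we have $\Delta(m)\gtrsim\sqrt m$, so $\mathcal M_n$ is finite. We assume that it is not empty. Given a deterministic penalty, let
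$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M_n}\big\{-\|\hat f_m\|^2+\operatorname{pen}(m)\big\}.$$
The penalty of Sacko (2020) is
$$\operatorname{pen}(m)=\begin{cases}\kappa\,\Delta(m)/n&\text{if }\delta<1/2,\\[2pt] 2\kappa\,(1+24\mu l^{\delta/2}m^{\delta-1/2})\,\Delta(m)/n&\text{if }\delta\ge1/2.\end{cases}\tag{3}$$
His Theorem 4.1 asserts that there is a $\kappa_0$ such that, for $\kappa\ge\kappa_0$,
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le4\min_{m\in\mathcal M_n}\big(\|f-f_m\|^2+\operatorname{pen}(m)\big)+\frac{C'}n.\tag{4}$$
We prove the following stronger form.

**Theorem 3.1.** *Assume $(H_1)$–$(H_4)$ and $l>2$. If $\delta=2$, assume also that $\mu<\tanh(\mu l/2)$. Then, for every penalty such that $\operatorname{pen}(m)\ge16\Delta(m)/n$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le\min_{m\in\mathcal M_n}\Big(\|f-f_m\|^2+\frac52\operatorname{pen}(m)\Big)+\frac{C'}n,\tag{5}$$
*where $C'$ depends only on $f_\varepsilon$ and $l$. In particular, (4) holds for the penalty (3) with any $\kappa\ge16$.*

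Thus the additional factor in the second line of (3) is not needed when $l>2$.

**Remark 3.2** (Comparison of the assumptions). The original proof uses the bound
$$|\varphi_j(u)|\le Ce^{-\xi u^2}\qquad\text{for all } j<m,\ |u|\ge\sqrt{lm},\tag{6}$$
with $C,\xi>0$ independent of $j$ and $m$. It also requires $\mu<\xi$ if $\delta=2$. These conditions imply those of Theorem 3.1.

Indeed, (6) gives $\int\varphi_j^2(u)e^{\xi u^2}du\le e^{\xi l(j+1)}+C^2\sqrt{\pi/\xi}$. Hence $\sum_je^{-2sj}\int\varphi_j^2(u)e^{\xi u^2}du$ is finite for every $s>\xi l/2$. By (1), this sum is a positive multiple of $\int e^{(\xi-\tanh s)u^2}du$. Therefore $\xi\le\tanh(\xi l/2)$. This forces $l>2$. Since $\tanh(x)/x$ is strictly decreasing on $(0,\infty)$, it also gives $\mu<\tanh(\mu l/2)$ whenever $0<\mu<\xi$.

## 4 Concluding remarks: the endpoint $l=2$

Sacko (2020) allows $l=2$, but Remark 3.2 shows that (6) is false for this value. The lemmas that prove Theorem 3.1 also repair this case, for $\delta\le4/3$.

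**Proposition 4.1.** *Assume $(H_1)$–$(H_4)$, $l=2$ and $\delta\le4/3$. There are constants $\kappa_0$ and $C'$, depending only on $f_\varepsilon$, such that (5), and hence (4), holds for the penalty (3) with any $\kappa\ge\kappa_0$. If $\delta<1/2$, one can take $\kappa_0=16$.*

For $l=2$ and $\delta\ge1/2$ we obtain the existence of $\kappa_0$, as in the original statement, and we do not claim a universal value. The restriction on $\delta$ cannot be removed.

**Proposition 4.2.** *Let $l=2$, let $f$ be the standard Gaussian density, and let $f_\varepsilon^*(u)=e^{-\mu|u|^\delta/2}$ with $4/3<\delta\le2$ and $\mu>0$ ($\mu<1$ if $\delta=2$). For the penalty (3) with any $\kappa>0$,*
$$\sup_n\,n\,\mathbb E\|\hat f_{\hat m}-f\|^2=\infty .$$

Here $f\in S_1$, so the right-hand side of (4) is at most a constant times $1/n$. Thus (4) fails for these stable noises, whatever its constants.

## 5 Proofs

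### 5.1 Proof of Theorem 3.1

Put $N_m=\|\hat f_m-f_m\|^2$. We use three lemmas, one for each observation of the introduction. They are proved in Sections 5.1.1–5.1.3, and they also hold for $l=2$.

**Lemma 5.1.** *Let $\operatorname{pen}\ge0$ and $D=\max_{m\in\mathcal M_n}\big(N_m-\frac14\operatorname{pen}(m)\big)_+$. For every $m\in\mathcal M_n$,*
$$\|\hat f_{\hat m}-f\|^2\le\|f-f_m\|^2+\tfrac52\operatorname{pen}(m)+2D.$$

**Lemma 5.2.** *Let $B,v>0$ be such that $\|\phi_t\|_\infty^2\le\frac34B$ and $\mathbb E\phi_t(Z_1)^2\le v$ for every unit vector $t\in S_m$. Then*
$$\mathbb E(nN_m-4B)_+\le256\,v\,e^{-B/(64v)}+2^{13}B\,e^{-\sqrt n/32}.$$

**Lemma 5.3.** *Let $0<T\le\sqrt{lm}$, $\alpha=\gamma/(1+T^2)+\frac12\mu\delta T^{\delta-2}$ and $\alpha<\theta<1$. For every unit vector $t\in S_m$, we can write $\phi_t=g+h$, with $g,h$ real and*
$$\|g\|_\infty^2\le\frac{\Delta(m)}2,\qquad\|g\|^2\le c_1W(T),\qquad\|h\|_\infty^2\le R^2:=\frac{c_1W(T)\,e^{2m\operatorname{artanh}\theta-\theta T^2}}{\sqrt\theta\,(\theta-\alpha)^2\,T^2}.$$

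*Choice of the cut.* Fix $\theta\in(0,1)$ such that $\lambda:=2\operatorname{artanh}(\theta)/\theta<l$, with $\theta>\mu$ if $\delta=2$. If $\delta<2$, any small $\theta$ works, because $l>2$. If $\delta=2$, any $\theta$ slightly larger than $\mu$ works, because $\mu<\tanh(\mu l/2)$.

Take $T=\sqrt{\lambda m}$. The exponential in $R^2$ then equals $1$. As $m\to\infty$, $\alpha$ tends to $0$ if $\delta<2$ and to $\mu$ if $\delta=2$. Hence $R^2\lesssim W(T)$ for large $m$.

Next, fix $\lambda'\in(\lambda,l)$. As $W$ increases on $\mathbb R_+$, we have $\Delta(m)\gtrsim\sqrt m\,W(\sqrt{\lambda'm})$. So the upper limit of $\log W(T)/\log\Delta(m)$ is at most $\gamma/(\gamma+\frac12)$ if $\delta=0$, and at most $(\lambda/\lambda')^{\delta/2}$ if $\delta>0$. Both numbers are less than $1$. Thus, for some $\eta\in(0,1/2)$ and for large $m$,
$$R^2\lesssim W(T)\lesssim\Delta(m)^{1-2\eta}.\tag{7}$$

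*Conclusion.* We have $\|f_Z\|\le\|f_\varepsilon\|$ and $\|g^2\|\le\|g\|_\infty\|g\|$. By Lemma 5.3, (7) and the Cauchy–Schwarz inequality, for large $m$ and every unit vector $t\in S_m$,
$$\|\phi_t\|_\infty^2\le\big(\sqrt{\Delta(m)/2}+R\big)^2\le\tfrac34\Delta(m),$$
$$\mathbb E\phi_t(Z_1)^2\le2\|f_\varepsilon\|\,\|g\|_\infty\|g\|+2R^2\lesssim\Delta(m)^{1-\eta}.$$
Apply Lemma 5.2 with $B=\Delta(m)$ and $v$ a constant multiple of $\Delta(m)^{1-\eta}$. For large $m\in\mathcal M_n$, using $n\ge\Delta(m)\gtrsim\sqrt m$, we get for some $c>0$
$$\mathbb E\big(nN_m-4\Delta(m)\big)_+\lesssim\Delta(m)\Big(e^{-c\Delta(m)^\eta}+e^{-\sqrt{\Delta(m)}/32}\Big)\lesssim\Delta(m)^{-4}\lesssim m^{-2}.$$
Each of the finitely many remaining $m$ contributes at most $n\mathbb EN_m\le\sum_{j<m}\|\phi_{\varphi_j}\|_\infty^2$, which depends neither on $f$ nor on $n$. Since $\operatorname{pen}(m)\ge16\Delta(m)/n$,
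$$n\,\mathbb ED\le\sum_{m\in\mathcal M_n}\mathbb E\big(nN_m-4\Delta(m)\big)_+\lesssim1,$$
and Lemma 5.1 gives (5). $\square$

#### 5.1.1 Proof of Lemma 5.1

Write $k=\hat m$ and $e_j=\hat a_j-a_j$, so that $N_m=\sum_{j<m}e_j^2$.

If $k\ge m$, the definition of $\hat m$ gives $\sum_{m\le j<k}\hat a_j^2\ge\operatorname{pen}(k)-\operatorname{pen}(m)$. Since $a_j^2\ge\frac12\hat a_j^2-e_j^2$,
$$\|\hat f_k-f\|^2-\|f-f_m\|^2=N_k-\sum_{m\le j<k}a_j^2\le2N_k-\tfrac12\operatorname{pen}(k)+\tfrac12\operatorname{pen}(m)\le2D+\tfrac12\operatorname{pen}(m).$$

If $k<m$, it gives $\sum_{k\le j<m}\hat a_j^2\le\operatorname{pen}(m)$. Since $a_j^2\le2\hat a_j^2+2e_j^2$,
$$\|\hat f_k-f\|^2-\|f-f_m\|^2=N_k+\sum_{k\le j<m}a_j^2\le2N_m+2\operatorname{pen}(m)\le2D+\tfrac52\operatorname{pen}(m).\qquad\square$$

#### 5.1.2 Proof of Lemma 5.2

The vectors $Y_k=\sum_{j<m}(\phi_{\varphi_j}(Z_k)-a_j)\varphi_j$ are i.i.d. and centered, and $\langle t,Y_k\rangle=\phi_t(Z_k)-\mathbb E\phi_t(Z_k)$ for $t\in S_m$. Hence
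$$\|Y_k\|^2\le3B,\qquad\mathbb E\langle t,Y_k\rangle^2\le v\|t\|^2.$$
Put $V_0=0$ and $V_k=Y_1+\dots+Y_k$, so that $nN_m=\|V_n\|^2/n$.

Fix $x\ge4B$ and let $r=\sqrt{nx}$. Let $\tau$ be the first $k\le n$ with $\|V_k\|>r$, and $\tau=\infty$ if there is none. Set
$$d_k=\mathbb 1_{\{k\le\tau\}}\langle V_{k-1}/r,\,Y_k\rangle .$$
The vector $\mathbb 1_{\{k\le\tau\}}V_{k-1}/r$ depends only on $Y_1,\dots,Y_{k-1}$ and has norm at most $1$. So $|d_k|\le2\sqrt B$ and, given the past, $d_k$ has mean $0$ and variance at most $v$. On $\{\tau\le n\}$,
$$r^2<\|V_\tau\|^2=\sum_{k\le\tau}\|Y_k\|^2+2r\sum_{k\le n}d_k\le\tfrac34r^2+2r\sum_{k\le n}d_k,$$
and therefore $\sum_{k\le n}d_k>r/8$.

Let $s=\min\{r/(16nv),\,1/(2\sqrt B)\}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives $\mathbb E\exp(s\sum_{k\le n}d_k)\le e^{ns^2v}\le e^{sr/16}$. By Markov's inequality,
$$\mathbb P(nN_m>x)\le\mathbb P(\tau\le n)\le e^{-sr/16}\le e^{-x/(256v)}+e^{-\sqrt{nx/B}/32}.$$
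We integrate over $x\ge4B$. For the last term, we use $\sqrt{ny}\ge\sqrt n+\sqrt y/2$ for $y\ge4$, and $\int_0^\infty e^{-\sqrt y/64}dy=2^{13}$. $\square$

#### 5.1.3 Proof of Lemma 5.3

Let $g$ and $h$ be the contributions of $|u|\le T$ and $|u|>T$ to the integral (2). Since $\|t^*\|^2=2\pi$, the Cauchy–Schwarz inequality and Plancherel's formula give
$$\|g\|_\infty^2\le\frac1{2\pi}\int_{-T}^Tw\le\frac{\Delta(m)}2,\qquad\|g\|^2=\frac1{2\pi}\int_{-T}^T|t^*|^2w\le c_1W(T).$$
By $\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j$, the Cauchy–Schwarz inequality and (1),
$$\frac{|t^*(u)|^2}{2\pi}\le\sum_{j<m}\varphi_j(u)^2\le\rho^{-m}\sum_{j\ge0}\rho^j\varphi_j(u)^2\le\theta^{-1/2}e^{2m\operatorname{artanh}\theta-\theta u^2}.$$
The function $y\mapsto\log W(\sqrt y)$ is concave, with slope $\alpha$ at $y=T^2$. So $w(u)\le c_1W(T)e^{\alpha(u^2-T^2)}$, and
$$\|h\|_\infty^2\le\Big(\frac1{2\pi}\int_{|u|>T}|t^*|\sqrt w\Big)^2\le\frac{c_1W(T)\,e^{2m\operatorname{artanh}\theta-\theta T^2}}{2\pi\sqrt\theta}\Big(\int_{|u|>T}e^{-(\theta-\alpha)(u^2-T^2)/2}du\Big)^2.$$
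The last integral is at most $2/((\theta-\alpha)T)$, because $u^2-T^2\ge2T(|u|-T)$. $\square$

### 5.2 Proof of Proposition 4.1

In Lemma 5.3, take $T=\sqrt{2m}$ and $\theta=\alpha+m^{-1/3}$, for large $m$. As $\delta\le4/3$, we have $\alpha=O(m^{-1/3})$, so $2m(\operatorname{artanh}\theta-\theta)=O(m\theta^3)=O(1)$. Moreover, $W\gtrsim W(T)$ on $[T-\frac12T^{1-\delta},T]$. Therefore
$$R^2\lesssim T^{-1/3}W(T),\qquad\Delta(m)\gtrsim T^{1-\delta}W(T).\tag{8}$$
If $\delta=0$, this implies (7), and the conclusion of Section 5.1 applies unchanged.

Let $\delta>0$. Let $B$ be the value of $n\operatorname{pen}(m)/16$ at $\kappa=\kappa_0$, where $\kappa_0=16$ if $\delta<1/2$, and $\kappa_0\ge16$ is chosen below otherwise. Then $B\ge\Delta(m)$.

By (8), $R^2\lesssim T^{\delta-4/3}\Delta(m)$. If $\delta<4/3$, this is $o(\Delta(m))$. If $\delta=4/3$, it is $O(\Delta(m))$, while $B/\Delta(m)\to\infty$. In both cases $\|\phi_t\|_\infty^2\le\frac34B$ for large $m$ and all unit vectors $t\in S_m$.

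Since $f_\varepsilon^*$ is integrable, $\|f_Z\|_\infty\le\|f_\varepsilon\|_\infty<\infty$. Hence
$$\mathbb E\phi_t(Z_1)^2\le2\|f_\varepsilon\|_\infty\|g\|^2+2R^2\le v:=AW(T),$$
where $A$ depends only on $f_\varepsilon$.

If $\delta<1/2$, then (8) gives $B/v\gtrsim T^{1-\delta}$, with $1-\delta>\delta$. If $\delta\ge1/2$, then (3) and (8) give $B/v\ge c\kappa_0T^\delta$, with $c>0$ depending only on $f_\varepsilon$, and we take $\kappa_0=\max(16,128\mu/c)$. In both cases $B/(64v)\ge2\mu T^\delta$ for large $m$. Also $B\lesssim m\Delta(m)\lesssim\Delta(m)^3$. Lemma 5.2 thus yields, for large $m\in\mathcal M_n$,
$$\mathbb E(nN_m-4B)_+\lesssim W(T)e^{-2\mu T^\delta}+\Delta(m)^3e^{-\sqrt{\Delta(m)}/32}\lesssim m^{-2}.$$
As $\operatorname{pen}(m)\ge16B/n$, we get $n\mathbb ED\lesssim1$ as before, and Lemma 5.1 gives (5). $\square$

### 5.3 Proof of Proposition 4.2

Suppose that the supremum is finite. In this proof, constants may depend on $\kappa$ but not on $\theta$. Put $\sigma_j=\mathbb E\phi_{\varphi_j}(Z_1)^2$. We obtain incompatible bounds on $G(\theta)=\sum_j\rho^j\sigma_j$, where $\rho$ is as in (1).

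*Upper bound.* Since $f\in S_1$, we have $\|\hat f_m-f\|^2=N_m$, and $N_m-\|\hat f_m\|^2$ does not depend on $m$. The definition of $\hat m$ then gives $N_{\hat m}\ge N_m-\operatorname{pen}(m)$ for $m\in\mathcal M_n$. Now $n\mathbb EN_m=\sum_{j<m}\sigma_j-\|f\|^2$, and each $m$ belongs to $\mathcal M_n$ for large $n$. Hence
$$\sigma_{m-1}\lesssim1+n\operatorname{pen}(m)\lesssim m^2e^{\mu(2m)^{\delta/2}}.$$
As $\operatorname{artanh}\theta\ge\theta+\theta^3/3$,
$$G(\theta)\lesssim\rho^{-1}\sum_{m\ge1}m^2\exp\big(\mu(2m)^{\delta/2}-2m(\theta+\theta^3/3)\big).\tag{9}$$

*Lower bound.* By (2),
$$\sigma_j=\frac1{2\pi}\iint\varphi_j(u)\varphi_j(u')\,f_Z^*(u-u')\,e^{\mu(|u|^\delta+|u'|^\delta)/2}\,du\,du'.$$
Let $0<\theta<1$, with $\theta>\mu$ if $\delta=2$. By (1) and the Cauchy–Schwarz inequality,
$$\sum_j\rho^j|\varphi_j(u)\varphi_j(u')|\le\theta^{-1/2}e^{-\theta(u^2+u'^2)/2}.$$
So we may sum under the integral, and by (1) the resulting integrand is positive. Keep only the strip $|u-u'|\le\theta$, on which $f_Z^*(u-u')\gtrsim1$. With $x=(u+u')/2$, convexity gives $|u|^\delta+|u'|^\delta\ge2|x|^\delta$, and so
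$$G(\theta)\gtrsim\theta\int_{\mathbb R}e^{\mu|x|^\delta-\theta x^2}dx.\tag{10}$$

If $\delta=2$, let $\theta\downarrow\mu$. The right-hand side of (10) tends to infinity while that of (9) stays bounded, a contradiction.

If $\delta<2$, let $\theta\downarrow0$. By scaling,
$$\Psi(\theta):=\max_{x\ge0}(\mu x^\delta-\theta x^2)=c\,\theta^{-p},\qquad c>0,\quad p=\frac{\delta}{2-\delta}>2,$$
and the maximizer $U$ is a constant multiple of $\theta^{-1/(2-\delta)}$. Restricting (10) to $[U,U+1/U]$ gives $G(\theta)\gtrsim(\theta/U)e^{\Psi(\theta)}$. On the other hand, (9) gives
$$G(\theta)\lesssim e^{\Psi(\theta+\theta^3/6)}\sum_{m\ge1}m^2e^{-m\theta^3/3}\lesssim\theta^{-9}e^{\Psi(\theta+\theta^3/6)}.$$
Thus $\Psi(\theta)-\Psi(\theta+\theta^3/6)\lesssim\log(1/\theta)$. But this difference is equivalent to $cp\,\theta^{2-p}/6$, and $p>2$. This is again a contradiction. $\square$
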